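# STOCHASTIC MAKESPAN SCHEDULING ON IDENTICAL MACHINES: NO APPROXIMATION SCHEME UNDER THE EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

At the detailed level of a hierarchical scheduling system, jobs often have to be dispatched before their processing times are known. We study the basic form of this problem. The machines are identical and their number is part of the input, the processing times are independent, and the expected makespan is to be minimized over all nonanticipatory policies. List scheduling comes within a factor 2 of the optimum, and the deterministic problem has a polynomial approximation scheme. We show that, under the Exponential Time Hypothesis, the stochastic problem has none: for some constant $\varepsilon>0$, its optimal value cannot be approximated within a factor $1+\varepsilon$ in polynomial time. This holds even if every processing time takes a bounded number of values. Under the randomized form of the hypothesis, no efficiently executable policy has such a guarantee. If the numbers of machines and of identical jobs are written in binary, approximating the optimal value within some constant factor greater than 1 is NP-hard.

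KEY WORDS & PHRASES: *stochastic scheduling, hierarchical scheduling, nonanticipatory policy, expected makespan, approximation scheme, hardness of approximation*

## 1. INTRODUCTION

In *hierarchical scheduling*, machines are acquired on the basis of probabilistic information, and jobs are allocated to them afterwards. Dempster, Fisher, Jansen, Lageweg, Lenstra and Rinnooy Kan [2] proposed to judge heuristics for such problems against the optimum of the underlying stochastic program. For independent, identically distributed processing times with finite second moment, they proved that a heuristic based on *list scheduling* is asymptotically optimal. They also pointed out that list scheduling still applies when a processing time is revealed only at the completion of the job. The second stage is then itself a stochastic program with many stages, and its solutions are *policies*.

Their case for heuristics rests on the intractability of the exact problem, for which they cite the NP-hardness of deterministic scheduling. That obstacle disappears when a small error is accepted, because the deterministic problem has a *polynomial approximation scheme* [9]. This leaves a basic question. Can efficient heuristics come arbitrarily close to an optimal policy, or does uncertainty impose a loss of its own?

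For general distributions, the best guarantee in the literature is, to our knowledge, still the factor $2-1/m$ of list scheduling on $m$ machines [8]. An optimal policy is known for exponential distributions [1], and policies with limited or no adaptivity have been studied in [12;17]. On the negative side, there are hardness results for general stochastic programs [5] and for stochastic scheduling with precedence constraints [16]. The closest work is that of Moseley, Pruhs, Uetz and Zhou [14]. They show that the minimum expected *total completion time* of independent jobs on identical machines is #P-hard to compute exactly, and Hwang [10] obtains this for two machines. None of these results excludes an approximation scheme for the expected makespan. Such schemes have been excluded for online stochastic matching [18], where a graph is available to encode a hard problem. In our setting every job can run on every machine.

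We will show that no polynomial approximation scheme exists unless the *Exponential Time Hypothesis* (ETH) fails. The proof makes a policy answer a question about a proof to which it has already committed itself. By starting certain jobs early, the policy gives up most values of the variables in a system of constraints. It then has to wait for a run of unusually short processing times, and the point at which this happens selects a constraint. Finally, it has to exhibit a solution of that constraint among the values it has kept. The policy might try to hedge by mixing answers to several constraints. We arrange that any mixture lowers the ratio of safety margin to standard deviation in one of the capacity restrictions.

The constraints come from the probabilistically checkable proofs of Dinur, Fischer, Kindler, Raz and Safra [3]. Three other devices are familiar: job lengths that force a packing, as in classical NP-hardness proofs [7]; rapidly growing blocks of trials, as in the proof of the law of the iterated logarithm; and points on a parabola as a means of testing equality by linear inequalities.

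Section 2 states the model and the main theorem. Section 3 constructs the instances, and Sections 4 and 5 bound their optimal values from above and below. Section 6 derives the consequences for approximation, including one for hierarchical scheduling. Section 7 discusses what remains open. The Appendix collects the probabilistic facts (A1)–(A3) that are used along the way.

## 2. THE MODEL

There are $m$ identical machines and $n$ jobs. The processing times, or *lengths*, of the jobs are independent. Each has a finite distribution, given by a list of positive rational values and their rational probabilities. A machine handles one job at a time, and jobs may not be interrupted.

A *policy* decides when and where to start each job. It may use the distributions and everything observed so far, but it learns a length only by processing the job [13]. It may randomize and may leave machines idle. Let $C_{\max}$ be the time at which the last job is completed, and let OPT be the infimum of $EC_{\max}$ over all policies.

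**THEOREM 1.** *For every $\gamma>0$ there are an integer $H$ and rationals $\theta,\varepsilon>0$ with the following property. A 3SAT formula of size $\nu$ can be transformed in time $2^{O(\nu^\gamma)}$ into an instance with $n\le 5m$, in which all lengths lie in $\{\delta,1,2,\dots,H\}$ for a single $\delta\in(0,1)$, such that*

(a) *if the formula is satisfiable, then $\mathrm{OPT}\le\theta$;*

(b) *if it is not, then every policy has $E\min\{C_{\max},H+1\}>(1+\varepsilon)\theta$.*

The proof is completed in Section 6. Its starting point is the following result of [3], in the form given in [4, Th. 1.5]. There are constants $d$ and $c_0$ and a polynomial transformation from formulas of size $\nu$ to systems of at most $\nu^{c_0}$ constraints. Each constraint involves $d$ variables over an alphabet $\Sigma$ of size $2^{O((\log\nu)^{3/4})}$. If the formula is satisfiable, then so is the system. Otherwise, no assignment satisfies more than a fraction $\zeta=2^{-(\log\nu)^{3/4}}$ of the constraints. By adding dummy variables and symbols, we may assume that the variables of each constraint are distinct and that $|\Sigma|\ge3$.

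Fix a positive integer $k$, and let $N=\lceil\nu^{c_0/k}\rceil$ and $[N]=\{1,\dots,N\}$. We take $\nu$ to be sufficiently large throughout, so that in particular $|\Sigma|^d\le N$.

A *label* is a pair consisting of a variable and a symbol. A set of labels *covers* a constraint if it contains the $d$ labels of some tuple that satisfies the constraint. When the variables have weights, each label has the weight of its variable.

**LEMMA 1.** *In polynomial time one can construct a system of constraints indexed by $[N]^k$, and positive integer weights $w_x$ on its variables with sum $W\le N^{k+1}$, such that*

(a) *the $j$-th variable of every constraint has the same weight $v_j$ $(j\in[d])$;*

(b) *if the formula is satisfiable, then so is the system;*

(c) *if it is not, then every set of labels of weight at most $12W$ covers at most $N^k\exp(-(\ln N)^{2/3})$ constraints.*

*Proof.* Let the original system have $L\le N^k$ constraints. Let $w_x$ be the number of occurrences of $x$, rounded up to a power of 2. Then $W\le2dL$.

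Suppose that the formula is unsatisfiable. Consider a set of labels of weight at most $12W$, and put $t=\zeta^{-1/(d+1)}$. The variables with more than $t$ labels in the set occur in at most $24dL/t$ constraints. If each variable receives a random one of its labels in the set, then every other covered constraint is satisfied with probability at least $t^{-d}$. The fraction of covered constraints is therefore at most
$$24d/t+t^d\zeta=(24d+1)\zeta^{1/(d+1)}.$$

The constraints have $O((\log\nu)^d)$ different vectors of weights. Retain those with the most frequent vector, and repeat them cyclically until there are $N^k$. Keep all variables and their weights. This increases the covered fraction by a factor $O((\log\nu)^d)$. Since $\ln N=\Theta(\log\nu)$, part (c) follows. □

An *option* is a vector $\omega=(i_1,\dots,i_{k+1})\in[N]^{k+1}$ that names the constraint $(i_1,\dots,i_k)$ and its $i_{k+1}$-th satisfying tuple. Let $\Omega$ be the set of options. We may assume that every constraint has an option, since otherwise the formula is known to be unsatisfiable.

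## 3. THE INSTANCES

Asymptotic notation refers to $N\to\infty$ and is uniform over formulas and policies. An event holds *with high probability* if its probability is $1-o(1)$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

*Parameters.* We use the constants
$$G=2k+2,\qquad R=2k+2G+2d,\qquad \Delta=R+1,$$
and a positive integer constant $\beta$, which will be fixed in Section 6. For $h\in[k]$, $i\in[N]$ and $j\in[d]$, define
$$A=N^{4N},\quad B=A^{4^k},\quad \Lambda=B^{4kN+2},\quad M=\Lambda^{12(G+1)N},\quad M_0=M^{3/4},\quad M_j=v_jM_0,$$
$$\sigma_{hi}=A^{4^{k-h}}N^{2i},\qquad \mu_{hi}=\sum_{i'\le i}\sigma_{hi'}^2,\qquad n_{hi}=B^{4((k-h+1)N-i)+6},\qquad D_{hi}=n_{hi}/B^3,$$
$$\lambda=\lfloor\sqrt{2\ln N}\rfloor,\qquad a=\lceil(\ln N)^{1/10}\rceil,\qquad \kappa_{hi}=\mu_{hi}-(\lambda-2a)\sigma_{hi}.$$
These choices give $\log M=O(N^3\log N)$ and, wherever the indices are defined,
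$$\mu_{h,i-1}\le2N^{-4}\sigma_{hi}^2,\qquad \mu_{h+1,N}\le2\sigma_{h1}/A,\qquad \mu_{1N}\le2B/A,\tag{1}$$
$$B^6\le n_{hi}\le\Lambda,\qquad n_{h,i+1}=D_{hi}/B.\tag{2}$$

*Tickets.* There are $k$ *lotteries*, each consisting of $N$ *blocks*. Block $(h,i)$ contains $n_{hi}$ jobs, called *tickets*. Each of them is *long*, with length $\Delta+h$, with probability $\sigma_{hi}^2/n_{hi}$. Otherwise it has length $\delta=N^{-2}$.

Let $L_{hi}$ be the number of long tickets in the blocks $(h,1),\dots,(h,i)$, so that $EL_{hi}=\mu_{hi}$. Within a lottery, later blocks contain far fewer tickets but have far larger fluctuations.

All other jobs are *regular*. The length of a regular job is a fixed *nominal length* plus an integer *excess* of absolute value at most $2\Delta$. A regular job is either a *pad* or a member of one of a constant number of *classes*. We describe the excesses first.

*Label jobs.* Identify the labels with equally spaced rational numbers $u\in(0,1]$, at distance at least $N^{-k-2}$. Put
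$$f_0(u)=u/4,\qquad f_1(u)=(2-u^2)/4.$$
For each label $u$ of a variable $x$ there are $w_xM_0$ *label jobs*. Their excess $Y\in\{0,1,2,3\}$ satisfies
$$P\{Y\le0\}=f_0(u),\qquad P\{Y\le1\}=f_1(u),\qquad P\{Y=3\}=N^{-2}.$$
The label jobs together form one class.

*Selectors.* Consider an option $\omega=(i_1,\dots,i_{k+1})$ whose tuple has labels $u_1,\dots,u_d$. Put
$$r_{2h-1}=i_h,\quad r_{2h}=N+1-i_h\quad(h\in[k+1]),\qquad \alpha_g=\Lambda^{gN+r_g}\quad(g\in[G]).$$
Note that $\Lambda\le\alpha_g\le M^{1/12}$ and $\alpha_{g+1}\ge\Lambda\alpha_g$. The option has $M$ *selectors*, with an excess $X\in\{0,\dots,R\}$ distributed as follows.

| level $\tau$ | range | $M\cdot P\{X\le\tau\}$ |
|---|---|---|
| $k-h$ | $h\in[k]$ | $\kappa_{hi_h}$ |
| $2k-h$ | $h\in[k]$ | $D_{hi_h}$ |
| $\tau_g^-=2k+g-1$ | $g\in[G]$ | $\alpha_g^2+\beta\alpha_g$ |
| $\tau_{je}=2k+G+2j-2+e$ | $j\in[d],\ e\in\{0,1\}$ | $(2j+e)M^{5/6}-M_jf_e(u_j)$ |
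| $\tau_g^+=R-g$ | $g\in[G]$ | $M-\alpha_g^2$ |

Each of the levels $0,\dots,R-1$ occurs once. For large $N$, the entries in the last column lie in $(0,M)$ and increase with $\tau$, so they define a distribution. The selectors of all options together form one class.

*Patterns.* A *pattern* is a set of classes that are meant to share a machine. A pattern of *multiplicity* $K$ comes with $K$ identical pads. The following table lists the patterns. The terms guard, link, token and closer are explained after it.

| pattern | multiplicity | classes | excess of pad |
|---|---|---|---|
| select | $M$ | guard, selector, closer | $0$ |
| discard | $(\lvert\Omega\rvert-1)M$ | guard, selector | $-R$ |
| probe | $M$ | guard, closer | $-\Delta$ |
| query $j$ $(j\in[d])$ | $M_j$ | guard, label, closer | $0$ |
| link end at level $\tau$ | see below | guard, token, closer | $\tau$ |
| commit | $(\lvert\Sigma\rvert-2)WM_0$ | label | $-2$ |
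| rest | $2WM_0-\sum_{j=1}^dM_j$ | label | $-3$ |
| spare | see below | guard | $-\Delta$ |
| empty | $1$ | none | $0$ |

Every pattern in the first five rows has its own class of *guards*. If its multiplicity is $K$, then this class has $3K$ jobs, and it also occurs in its own spare pattern of multiplicity $2K$. A guard has excess $0$ or $\Delta$, each with probability $\frac12$.

The select, probe and query patterns are called *primary*. A *link* has two *ends*. Each end is a pattern that is attached to a primary pattern at some level. The next table specifies each end as (primary pattern, level, multiplicity).

| link | first end | second end | $t$ |
|---|---|---|---|
| lottery link $h$ | (select, $k-h$, $B$) | (probe, $h-1$, $M$) | $M$ |
| variance link $g$ | (select, $\tau_g^-$, $M$) | (select, $\tau_g^+$, $M$) | $M$ |
| query link $(j,e)$ | (select, $\tau_{je}$, $M$) | (query $j$, $e$, $M$) | $(2j+e)M^{5/6}-M^{1/2}$ |

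The $k$ ends of multiplicity $B$ are called *small*. The two ends of a link, with multiplicities $K$ and $K'$, share a class of $K+K'$ deterministic *tokens*. Of these, $t$ have excess 1 and the others have excess 0.

A primary pattern and the ends attached to it form a *ladder*. The ends in one ladder have distinct levels. The patterns of a ladder share a class of deterministic *closers*, where a closer with *allowance* $y$ has excess $-y$. An end of level $\tau$ and multiplicity $K$ contributes $K$ closers with allowance $\tau$. The primary pattern contributes as many closers as its multiplicity, all with the *top allowance*. This is $\Delta+2k$ for select, $k$ for probe, and $3$ for a query. It exceeds every level in the ladder.

In every case, the size of a class equals the total multiplicity of the patterns that contain it.

*Nominal lengths.* Number the classes $l=1,\dots,l_0$, with the probe guards as class 1. Put
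$$z_l=2^{l+3}\Delta,\qquad Z=2z_{l_0},\qquad H=9Z.$$
A job of class $l$ has nominal length $z_l$, and a pad of pattern $p$ has nominal length $4Z-\sum_{l\in p}z_l$. In addition, a *supplement* of $5Z$ is added to the nominal length of every selector and of every pad whose pattern has no selector. The nominal lengths in each pattern, including its pad, thus add up to $H$.

The number $m$ of machines equals the number of pads. This completes the construction. Note that $H$ depends only on $k$ and $d$, and not on $\beta$ or $N$. No job is longer than $H$, and $n\le4m+kN\Lambda\le5m$. The empty pad has length $H$, so $C_{\max}\ge H$ always.

We call a schedule *punctual* if $C_{\max}\le H+\frac12$. The next two lemmas describe such schedules.

**LEMMA 2.** *In a punctual schedule,*

(a) *each machine processes one pad, one job of each class in the pattern of that pad, and no other regular job;*

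(b) *each machine processes at most one long ticket;*

(c) *a long ticket of lottery $h$ is processed on a probe machine, on a machine of a small end, or on a select machine whose selector has $X\le2k-h$.*

*Proof.* (a) There are $m$ jobs with a supplement, and no two fit on one machine. So each machine has exactly one. After the supplements are subtracted, each load is at most $4Z+\frac12$ and each pad is longer than $3Z$. Hence each machine has exactly one pad.

Suppose that the classes above $l$ are placed as claimed, and consider a machine with pattern $p$. The time left for the remaining classes is at most
$$\sum_{l'\in p,\ l'\le l}z_{l'}+8\Delta+\tfrac12 .$$
Now $\sum_{l'<l}z_{l'}=z_l-16\Delta$, and a job of class $l$ has length at least $z_l-2\Delta$. So there is room for no such job if $l\notin p$, and for at most one if $l\in p$. The size of the class forces exactly one in the latter case. Downward induction on $l$ proves (a).

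(b), (c) By (a) and integrality, the excesses on a machine and the lengths of its long tickets have a nonpositive sum. Only pads and closers can have negative excess, and their joint excess on a machine is at least $-\Delta-2k$. Two long tickets need more than $2\Delta>\Delta+2k$, which proves (b). The total excess on a select machine is at least $X-\Delta-2k$. On every machine other than a select machine, a probe machine or a machine of a small end, it is at least $-\Delta$. This proves (c). □

The *demand* of a machine in a ladder is the total excess of its regular jobs other than the closer, plus the lengths of its long tickets. In a punctual schedule, the demand is at most the allowance of the closer. The *supply* at a link end of level $\tau$ is the number of primary machines in its ladder whose demand is at most $\tau$.

**LEMMA 3.** *For a link, let $K,K'$ be the multiplicities of its ends and $s,s'$ their supplies.*

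(a) *In a punctual schedule, every link has $s+s'\ge t$.*

(b) *Suppose that all jobs other than tokens and closers have been allocated, the regular ones according to the patterns. Suppose also that the machines of link ends have no tickets and have guards of excess 0, and that no primary demand exceeds the top allowance. If every link has*
$$\min\{K,s\}+\min\{K',s'\}\ge t,\tag{3}$$
*then the tokens and closers can be allocated so that no demand exceeds the corresponding allowance.*

*Proof.* Consider a ladder with $K_0$ primary machines and an integer $\tau$ below its top allowance. Let $K_>$ be the total multiplicity of its ends at levels above $\tau$. Let $s(\tau)$ be the number of primary demands that are at most $\tau$. Let $b(\tau)$ be the number of tokens of excess 1 on the end at level $\tau$, or 0 if there is no such end.

Exactly $K_0+K_>$ allowances exceed $\tau$. At least $K_0-s(\tau)+K_>+b(\tau)$ demands exceed $\tau$, with equality under the assumptions of (b). A punctual schedule therefore has $b(\tau)\le s(\tau)$, which gives (a).

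If (3) holds, the tokens can be placed so that $b(\tau)\le s(\tau)$ everywhere. Matching demands to allowances in sorted order then gives (b). □

## 4. SATISFIABLE FORMULAS

Fix an assignment that satisfies all constraints. We describe a policy, which is abandoned as soon as one of its steps cannot be carried out.

1. At time 0, start all guards, the empty pad, $WM_0-\sum_{j=1}^dM_j$ rest pads, and the $(|\Sigma|-1)WM_0$ label jobs that disagree with the assignment. This occupies exactly $m$ machines.

2. For each guard class of size $3K$, reserve $K$ machines whose guard has excess 0 for the pattern that owns the class. Give spare pads to the other $2K$. Give the commit pads to the first $(|\Sigma|-2)WM_0$ machines that complete a label job of step 1 with $Y\le2$. Give rest pads to the other $WM_0$ machines that began with a label job.

3. From time $z_1$, play the lotteries in at most $N$ rounds of duration $\delta$. In round $i$, start block $(h,i)$ for every lottery $h$ that has not yet stopped, using a fresh probe machine for each ticket. Stop lottery $h$ after the first round $i=i_h$ for which
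$$L_{hi}\le\mu_{hi}-(\lambda-a)\sigma_{hi}.\tag{4}$$
If there is no such round, abandon the policy. This step ends by time $z_1+1/N$, before any guard of another class is completed.

4. Let $\omega$ be the option given by the constraint $(i_1,\dots,i_k)$ and the assignment. Immediately after the guards, start the selectors of $\omega$ on the select machines and all other selectors on the discard machines. Likewise, start the $M_j$ jobs with label $u_j$ on the machines of query $j$. The remaining label jobs follow the rest pads of step 1.

5. Start each unused ticket of lottery $h$ on its own select machine, immediately after a selector with $X=2k-h$.

6. On each machine that still lacks a pad, start it after the jobs above. On a probe machine, also wait until step 3 has ended. Finally, add tokens and closers as in Lemma 3(b).

All primary demands are known by time $6Z$, and no token or closer is due before time $8Z$. The policy is therefore nonanticipatory. If it is not abandoned, then $C_{\max}\le H+1/N$.

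If it is abandoned, this happens before time $H$. We then wait until time $2H$ and give each machine at most five of the remaining jobs, so that $C_{\max}\le7H$.

**LEMMA 4.** *If the formula is satisfiable, then*
$$\mathrm{OPT}\le H+6HG\,\Phi(-\beta/\sqrt2)+o(1).$$

*Proof.* We show that the policy is abandoned with probability at most $G\,\Phi(-\beta/\sqrt2)+o(1)$.

In step 2, there are enough guards of excess 0 with high probability, by Chebyshev's inequality. The expected number of label jobs with $Y=3$ is at most $WM_0/N$, so with high probability the commit pads can be placed as well.

In step 3, there are enough probe machines because $kN\Lambda\le M$. Call block $(h,i)$ *light* if it has at most $\sigma_{hi}^2-(\lambda-a+1)\sigma_{hi}$ long tickets. By (A3), this has probability at least
$$\Phi(-(\lambda-a+2))-O(1/A)\ \ge\ \varphi(\sqrt{2\ln N}-1)-O(1/A).$$
The product of this bound and $N$ tends to infinity. The blocks are independent, so with high probability every lottery has a light block. By (1) and Chebyshev's inequality, with high probability $L_{h,i-1}\le\mu_{h,i-1}+\sigma_{hi}$ for all $h$ and $i$. A light block then satisfies (4).

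By (1) and Markov's inequality, we may also assume that there are at most $B$ long tickets in all, and that for each $h$ the lotteries $h+1,\dots,k$ contain at most $\sigma_{h1}$ of them.

Now condition on the lengths of the tickets and of the jobs started in step 1. This fixes $\omega$ and does not affect the distribution of the other jobs. Let $S(\tau)$ be the number of selectors of $\omega$ with $X\le\tau$.

The number of these selectors with $X=2k-h$ is binomial with mean at least $D_{hi_h}/2$. By (2), lottery $h$ has at most $2D_{hi_h}/B$ unused tickets. So step 5 succeeds with high probability. It leaves every select demand at most $\Delta+2k$. The supply in the select ladder equals $S(\tau)$ at levels $\tau<k$ and is at least $S(\tau)-B$ at the other levels. It remains to verify (3).

*Lottery link $h$.* The probe machines with demand above $h-1$ are those with a long ticket from one of the lotteries $h,\dots,k$. Their number is at most $B$, and by (4) it is at most $\kappa_{hi_h}-(a-1)\sigma_{hi_h}$. The variable $S(k-h)$ has mean $\kappa_{hi_h}$ and variance at most $2\sigma_{hi_h}^2$. Since $a\to\infty$, (3) holds with high probability.

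*Query link $(j,e)$.* The sum of $S(\tau_{je})$ and the supply at the second end has mean $(2j+e)M^{5/6}$ and variance $O(M^{5/6})$. The margin $M^{1/2}-B$ is of larger order than the standard deviation, so (3) holds with high probability.

*Variance link $g$.* It suffices that $S(\tau_g^-)+S(\tau_g^+)-M\ge B$. The left side is a sum of $M$ independent variables with values in $\{-1,0,1\}$. It has mean $\beta\alpha_g$ and variance $(2+o(1))\alpha_g^2$. Since $B=o(\alpha_g)$, (A3) shows that the inequality fails with probability $\Phi(-\beta/\sqrt2)+o(1)$.

Summing over the $G$ variance links proves the lemma. □

## 5. UNSATISFIABLE FORMULAS

We now assume that the formula is unsatisfiable and consider an arbitrary policy. By conditioning on its random choices, we may take it to be deterministic. A machine *holds* a job once that job has been started on it. A job is *early* if it starts before time 3. Every regular job is longer than 3, so no early job follows a regular job on its machine.

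A *gamble* is the start of

- a guard or a selector on a machine that holds a long ticket;
- a discard guard on a machine that holds a selector;
- a query guard on a machine that holds a label job; or
- a label job on a machine that holds a commit pad.

A run of the policy is *tame* if its schedule is punctual and it contains at most $N^3$ gambles.

**LEMMA 5.** *The probability that the run is punctual but not tame is $o(1)$.*

*Proof.* Say that a gamble is *lost* if the job started is a guard with excess $\Delta$, a selector with $X\ge2k$, or a label job with $Y=3$. We claim that a punctual schedule contains no lost gamble.

For the first kind of gamble, the ticket and the excess of the job add up to more than $\Delta+2k$, which the pad and the closer cannot offset. For the other three kinds, Lemma 2(a) forces the pattern to be discard, query and commit, respectively. The total excess is then at least $\Delta-R$, $\Delta-3$ and $3-2$, respectively, and hence positive. This proves the claim.

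By (A1), each gamble is lost with conditional probability at least $N^{-2}$. The probability that $N^3$ gambles take place without a loss is at most $(1-N^{-2})^{N^3}=o(1)$. □

Let $\mathcal L$ be the set of labels of which at least a quarter of the jobs are not early. These are the labels that the policy has kept. We call the run *lucky* if $\mathcal L$ covers some constraint $(i_1,\dots,i_k)$ for which
$$L_{hi_h}\le\mu_{hi_h}-(\lambda-4a)\sigma_{hi_h}\qquad\text{for all }h\in[k].\tag{5}$$

**LEMMA 6.** *The probability that the run is tame and lucky is $o(1)$.*

*Proof.* In a tame run, the label job precedes the pad on all but $N^3$ of the commit machines. Such a label job starts by time $\frac52$. Hence at most $2WM_0+N^3$ label jobs are not early, and $\mathcal L$ has weight at most $12W$.

By Lemma 2, an early long ticket in a punctual schedule is followed by a guard on its machine, and different long tickets lie on different machines. So a tame run has at most $N^3$ early long tickets. Let $q$ be the sum, over the early tickets, of their probabilities of being long. Apply (A1) to the early tickets, stopping when this sum first exceeds $N^4$. Chebyshev's inequality shows that the run is tame and has $q>N^4$ with probability $O(N^{-4})$.

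Condition on the identities and lengths of the early jobs. This fixes $\mathcal L$ and $q$, and we may suppose that $\mathcal L$ has weight at most $12W$ and that $q\le N^4$. By (A1), the other tickets are still independent with their original distributions. Their contribution to $L_{hi}$ has a mean between $\mu_{hi}-N^4$ and $\mu_{hi}$. By (A2) and (1), this contribution is at most $\mu_{hi}-(\lambda-4a)\sigma_{hi}$ with probability at most
$$\exp\Big(-\frac{((\lambda-4a)\sigma_{hi}-N^4)^2}{2\mu_{hi}}\Big)\le\exp\Big(-\frac{(\lambda-5a)^2}{2}\Big)=\frac1N\exp\big(O((\ln N)^{3/5})\big).$$
The contributions from different lotteries are independent. Summing over the constraints covered by $\mathcal L$ and using Lemma 1(c), we find that the run is lucky with conditional probability at most
$$N^k\exp\big(-(\ln N)^{2/3}\big)\cdot N^{-k}\exp\big(O((\ln N)^{3/5})\big)=o(1).\qquad\square$$

We next examine the choice of selectors. Let $\mathcal E$ be the set of selectors that are started before time $5Z$ on a machine that does not yet hold a discard guard. No selector is completed before time $5Z$. Therefore $\mathcal E$ is determined by the lengths of the jobs that are not selectors. Given those lengths, the excesses in $\mathcal E$ are independent with their original distributions.

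In a punctual schedule, every selector starts before time $5Z$. So $\mathcal E$ contains the selectors on the select machines, and each further member of $\mathcal E$ gives rise to a gamble. A tame run thus has
$$M\le|\mathcal E|\le M+N^3.\tag{6}$$
From now on, let $S(\tau)$ be the number of jobs in $\mathcal E$ with $X\le\tau$. In a tame run, this is an upper bound on the supply at level $\tau$ in the select ladder.

We call $\mathcal E$ *pure* if all but a fraction $G/\Lambda$ of its jobs belong to one option, and *mixed* otherwise. The variance links penalize mixed sets.

**LEMMA 7.** *The probability that the run is tame and $\mathcal E$ is mixed is at most $\Phi(3\beta/(4\sqrt2))+o(1)$.*

*Proof.* Condition on the lengths of all jobs other than the selectors, and suppose that $\mathcal E$ is mixed and satisfies (6). For each of the $k+1$ coordinates of an option, take a median over $\mathcal E$. For some coordinate, a fraction between $1/\Lambda$ and $\frac12$ of the jobs lies strictly on one given side of the median, for otherwise $\mathcal E$ would be pure. So there are $g\in[G]$ and $r\in[N]$ such that the fraction $f$ of jobs with $r_g>r$ satisfies $1/\Lambda\le f\le\frac12$.

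Write $\langle\cdot\rangle$ for the average over $\mathcal E$, and put $\bar\alpha=\Lambda^{gN+r}$. Then $\langle\alpha_g^2\rangle\ge f\Lambda^2\bar\alpha^2\ge\Lambda\bar\alpha^2$. The Cauchy–Schwarz inequality gives
$$\langle\alpha_g\rangle\le\bar\alpha+\sqrt{f\langle\alpha_g^2\rangle}\le\big(\Lambda^{-1/2}+2^{-1/2}\big)\sqrt{\langle\alpha_g^2\rangle}\le\tfrac34\sqrt{\langle\alpha_g^2\rangle}.\tag{7}$$

By Lemma 3(a) and (6), a tame run has
$$S(\tau_g^-)+S(\tau_g^+)-|\mathcal E|\ge-N^3.$$
The left side is a sum of independent variables with values in $\{-1,0,1\}$. It has mean $(\beta+o(1))\langle\alpha_g\rangle$ and variance $(2+o(1))\langle\alpha_g^2\rangle$. Since $\alpha_g\ge\Lambda$ and $N^3=o(\Lambda)$, the lemma follows from (7) and (A3). □

A pure set avoids this penalty, but it can succeed only through luck.

**LEMMA 8.** *The probability that the run is tame, $\mathcal E$ is pure, and the run is not lucky is $o(1)$.*

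*Proof.* We first exclude three events of probability $o(1)$.

(i) Condition as in Lemma 7, and suppose that $\mathcal E$ is pure and satisfies (6). Let $\omega=(i_1,\dots,i_{k+1})$ be its dominant option, with labels $u_1,\dots,u_d$. By (1) and (2), the conditional means of $S(k-h)$, $S(2k-h)$ and $S(\tau_{je})$ exceed the entries for $\omega$ in the table of selectors by at most $1$, $1$ and $1+GM_j/\Lambda$, respectively. Each variance is at most the corresponding mean. Hence, with high probability, for all $h$, $j$ and $e$,
$$S(k-h)\le\kappa_{hi_h}+a\sigma_{hi_h},\qquad S(2k-h)\le2D_{hi_h},\tag{8}$$
$$S(\tau_{je})\le(2j+e)M^{5/6}-M_jf_e(u_j)+M_j/B.\tag{9}$$
We now drop this conditioning.

(ii) Let $\mathcal Q_j$ consist of the first $M_j$ label jobs that are started on a machine holding a guard of query $j$, or of all such jobs if there are fewer. By (A1) and $M_j=o(M)$, with high probability, for all $j$ and $e$,
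$$\#\{\text{jobs in }\mathcal Q_j\text{ with }Y\le e\}\le\sum_{\mathcal Q_j}f_e(u)+M^{1/2},\tag{10}$$
where $u$ denotes the label of a job.

(iii) Call a machine an *$h$-shelter* once it holds a guard of a small end or a selector from $\mathcal E$ with $X\le2k-h$. For given $h$ and $i$, consider the first $BD_{hi}$ tickets from the blocks $(h,1),\dots,(h,i)$ that are started on an $h$-shelter. Each is long with conditional probability at most $B/n_{hi}$. So one of them is long with probability at most $B^2D_{hi}/n_{hi}=1/B$. With high probability this happens for no pair $(h,i)$.

Consider a tame run with pure $\mathcal E$ that avoids these exceptional events. We show that the constraint of $\omega$ makes it lucky.

*The constraint is covered by $\mathcal L$.* The set $\mathcal Q_j$ contains all but at most $N^3$ of the label jobs on the machines of query $j$. Apply Lemma 3(a) to query link $(j,e)$, and use (9), (10) and $|\mathcal Q_j|\le M_j$. This yields
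$$\sum_{\mathcal Q_j}\big(f_e(u)-f_e(u_j)\big)\ge-M_j/B-2M^{1/2}-N^3\ge-2M_j/B\qquad(e=0,1).$$
Since
$$(u-u_j)^2=-4\big(f_1(u)-f_1(u_j)\big)-8u_j\big(f_0(u)-f_0(u_j)\big),$$
we obtain $\sum_{\mathcal Q_j}(u-u_j)^2\le24M_j/B$. Thus at most $24N^{2k+4}M_j/B=o(M_j)$ jobs in $\mathcal Q_j$ have a label other than $u_j$. The jobs in $\mathcal Q_j$ follow a guard and so are not early. As there are exactly $M_j$ jobs with label $u_j$, it follows that $u_j\in\mathcal L$.

*The constraint satisfies (5).* By (8), at most $3kB+2D_{hi_h}\le3D_{hi_h}$ machines ever become $h$-shelters. Each processes at most $(H+1)N^2$ tickets, so together they process at most $BD_{hi_h}$. By (iii), no long ticket from the blocks $(h,1),\dots,(h,i_h)$ is started on an $h$-shelter.

Suppose that such a long ticket is not on a probe machine. By Lemma 2(c), it must then precede the guard on a machine of a small end, or the selector on a select machine. It therefore gives rise to a gamble, and different tickets give different gambles. So at least $L_{hi_h}-N^3$ probe machines have demand above $h-1$. Lemma 3(a), applied to lottery link $h$, and (8) give
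$$L_{hi_h}\le S(k-h)+N^3\le\kappa_{hi_h}+a\sigma_{hi_h}+N^3\le\mu_{hi_h}-(\lambda-4a)\sigma_{hi_h}.\qquad\square$$

Lemmas 5–8 show that the schedule is punctual with probability at most $\Phi(3\beta/(4\sqrt2))+o(1)$. Since $C_{\max}\ge H$ always, we have the following lower bound.

**LEMMA 9.** *If the formula is unsatisfiable, then every policy has*
$$E\min\{C_{\max},H+1\}\ge H+\tfrac12\,\Phi\big(-3\beta/(4\sqrt2)\big)-o(1).\qquad\square$$

## 6. LIMITS TO APPROXIMATION

*Proof of Theorem 1.* Choose $k\ge4c_0/\gamma$. This fixes $G$ and $H$. The ratio $\Phi(-\beta/\sqrt2)/\Phi(-3\beta/(4\sqrt2))$ tends to 0 as $\beta\to\infty$. We can therefore choose $\beta$, and then rationals $\theta$ and $\varepsilon>0$, such that
$$H+6HG\,\Phi(-\beta/\sqrt2)<\theta<(1+\varepsilon)\theta<H+\tfrac12\,\Phi\big(-3\beta/(4\sqrt2)\big).$$
For large $\nu$, parts (a) and (b) follow from Lemmas 4 and 9. The instance can be written down in time polynomial in $M$, and $\log M=O(N^4)=O(\nu^\gamma)$.

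Formulas of bounded size, and formulas that produce a constraint without an option, are decided directly. They are mapped to a single machine with one job of length $H$ if satisfiable, and with two such jobs otherwise. □

ETH implies that 3SAT cannot be solved in time $2^{O(\sqrt\nu)}$ [11]. Its randomized form has the same consequence for algorithms with bounded error. An algorithm *executes* a policy if it receives the instance and the observations as they occur, and makes the decisions of the policy. Its running time is the total computation time of one run. Below, $|I|$ denotes the size of the input.

**THEOREM 2.** *For every $c\ge1$ there is an $\varepsilon>0$ such that the following statements hold, even for instances in which every processing time takes a bounded number of values.*

(a) *Under ETH, no algorithm approximates OPT within a factor $1+\varepsilon$ in time $2^{O((\log|I|)^c)}$.*

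(b) *Under the randomized ETH, no algorithm with this running time executes, on every instance, a policy with $EC_{\max}\le(1+\varepsilon)\mathrm{OPT}$.*

*In particular, the case $c=1$ excludes polynomial approximation schemes under these hypotheses.*

*Proof.* Apply Theorem 1 with $\gamma=1/(2c)$. Let $\varepsilon_1$ be its gap, and choose $\varepsilon>0$ with $(1+\varepsilon)^2<1+\varepsilon_1$. An algorithm as in (a) would decide 3SAT in time $2^{O(\sqrt\nu)}$.

Given an algorithm as in (b), simulate it on independently sampled processing times and record $\min\{C_{\max},H+1\}$. This variable is bounded. Its mean is at most $(1+\varepsilon)\theta$ in the satisfiable case and exceeds $(1+\varepsilon_1)\theta$ otherwise. A constant number of simulations distinguishes the two cases with bounded error. □

The instances are large only because they contain many copies of the same jobs. In the *high multiplicity* encoding, each distribution is listed once, and its number of jobs and the number of machines are written in binary.

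**THEOREM 3.** *In the high multiplicity encoding, there is an $\varepsilon>0$ for which it is NP-hard to approximate OPT within a factor $1+\varepsilon$.*

*Proof.* Use the construction with $k=1$, and choose $\beta$ as in the proof of Theorem 1. There are $N^{O(1)}$ different distributions, and all numbers have $O(N^3\log N)$ bits. The transformation is therefore polynomial in $\nu$. □

We finally return to hierarchical scheduling. In the model of [2, Section 3], a subset of a finite set of available machines is acquired, and the objective is the machine cost plus the expected makespan. We consider it with arbitrary independent processing times and a nonanticipatory second stage.

**THEOREM 4.** *Theorem 2 also holds for this two-stage problem, with total expected cost in place of expected makespan, even if all available machines have unit speed and the same positive cost.*

*Proof.* Take an instance from Theorem 1, and make its $m$ machines available at cost $\varepsilon\theta/(2m)$ each. In the satisfiable case, acquiring all of them gives an optimal total cost of at most $(1+\varepsilon/2)\theta$. In the unsatisfiable case, Theorem 1(b) applies to every choice of machines, because a policy for a subset is also a policy for the whole set. The proof of Theorem 2 now applies with this smaller gap. □

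## 7. CONCLUDING REMARKS

The difficulty of our instances is due to the gradual arrival of information. Suppose that all processing times are revealed before scheduling begins, as in the main model of [2]. The optimal makespan of each realization lies between $H$ and $5H$. Its expectation can then be estimated to any fixed accuracy in polynomial time, by sampling and applying the scheme of [9]. The asymptotic optimality of list scheduling in [2] concerns identically distributed jobs on about $\sqrt n$ machines, whereas our instances have at most five jobs per machine.

The constant $\varepsilon$ that we obtain is extremely small, and it would be of interest to know whether the factor 2 can be improved. For explicitly listed jobs, our transformation takes subexponential rather than polynomial time. It does not establish NP-hardness of approximation in that encoding, and it does not exclude schemes with running time $2^{(\log|I|)^{c(\varepsilon)}}$.

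The proof also depends on a large and exactly prescribed supply of machines. It says nothing about a fixed number of machines, nor about the model of [2, Section 2], in which any number of identical machines may be bought. In that model a small percentage of extra machines raises the total cost by at most the same percentage, so the two-stage problem may well be easier to approximate than its own second stage.

## APPENDIX

(A1) Fix a deterministic policy, and list the jobs in order of starting time, breaking ties by index. All lengths are positive and the policy is nonanticipatory. Hence the identity, machine and starting time of the next job are functions of the lengths of the preceding jobs. By induction, conditional on any initial part of the list and its lengths, the remaining lengths are independent with their original distributions. This also applies to the initial part formed by the early jobs, since its end is determined by the lengths within it.

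Now suppose that a set $\mathcal J$ is formed along the list, the inclusion of each job being decided before its own length is inspected. Let $\xi_J\in\{0,1\}$ be a fixed function of the length of job $J$, with mean $\pi_J$. If $\sum_{J\in\mathcal J}\pi_J\le V$ in every run, then
$$E\Big(\sum_{J\in\mathcal J}(\xi_J-\pi_J)\Big)^2\le V.$$
Indeed, the terms are martingale differences with conditional variances at most $\pi_J$.

(A2) If $T$ is a sum of independent variables with values in $\{0,1\}$ and $x>0$, then
$$P\{T\le ET-x\}\le\exp\big(-x^2/(2ET)\big).$$
This is the Chernoff bound for the lower tail [15, Ch. 4].

(A3) If $T$ is a sum of independent variables with values in $\{-1,0,1\}$ and has variance $\sigma^2>0$, then
$$\sup_x\big|P\{T\le ET+x\sigma\}-\Phi(x)\big|=O(1/\sigma),$$
with an absolute constant. This follows from the Berry–Esseen theorem [6, Sec. XVI.5], because the absolute third central moment of each term is at most twice its variance.

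## REFERENCES

1. J. BRUNO, P. DOWNEY, G.N. FREDERICKSON (1981) Sequencing tasks with exponential service times to minimize the expected flow time or makespan. *J. Assoc. Comput. Mach.* 28, 100-113.
2. M.A.H. DEMPSTER, M.L. FISHER, L. JANSEN, B.J. LAGEWEG, J.K. LENSTRA, A.H.G. RINNOOY KAN (1981) Analysis of heuristics for stochastic programming: results for hierarchical scheduling problems. Report BW 142/81, Mathematisch Centrum, Amsterdam; *Math. Oper. Res.* 8 (1983), 525-537.
3. I. DINUR, E. FISCHER, G. KINDLER, R. RAZ, S. SAFRA (2011) PCP characterizations of NP: toward a polynomially-small error-probability. *Comput. Complexity* 20, 413-504.
4. I. DINUR, P. HARSHA, G. KINDLER (2015) Polynomially low error PCPs with polyloglog n queries via modular composition. *Proc. 47th ACM Symp. Theory of Computing*; arXiv:1505.06362.
5. M. DYER, L. STOUGIE (2006) Computational complexity of stochastic programming problems. *Math. Programming* 106, 423-432.
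6. W. FELLER (1971) *An Introduction to Probability Theory and Its Applications*, Volume II, Second Edition, Wiley, New York.
7. M.R. GAREY, D.S. JOHNSON (1979) *Computers and Intractability: a Guide to the Theory of NP-Completeness*, Freeman, San Francisco.
8. R.L. GRAHAM (1966) Bounds for certain multiprocessing anomalies. *Bell System Tech. J.* 45, 1563-1581.
9. D.S. HOCHBAUM, D.B. SHMOYS (1987) Using dual approximation algorithms for scheduling problems: theoretical and practical results. *J. Assoc. Comput. Mach.* 34, 144-162.
10. J. HWANG (2026) A QPTAS for stochastic scheduling of Bernoulli jobs. arXiv:2610.11481.
11. R. IMPAGLIAZZO, R. PATURI, F. ZANE (2001) Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 512-530.
12. J. KLEINBERG, Y. RABANI, É. TARDOS (2000) Allocating bandwidth for bursty connections. *SIAM J. Comput.* 30, 191-217.
13. R.H. MÖHRING, F.J. RADERMACHER, G. WEISS (1984) Stochastic scheduling problems I: general strategies. *Z. Oper. Res.* 28, 193-260.
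14. B. MOSELEY, K. PRUHS, M. UETZ, R. ZHOU (2026) Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425.
15. R. MOTWANI, P. RAGHAVAN (1995) *Randomized Algorithms*, Cambridge University Press, Cambridge.
16. C.H. PAPADIMITRIOU (1985) Games against nature. *J. Comput. System Sci.* 31, 288-301.
17. G. SAGNOL, D. SCHMIDT GENANNT WALDSCHMIDT (2021) Restricted adaptivity in stochastic scheduling. arXiv:2106.15393.
18. Y. TENG, Z. YANG (2026) Computational hardness of online stochastic matching. arXiv:2611.23157.
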